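\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Noise Floor of Semi-Asynchronous Over-the-Air Federated Learning on Every Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-asynchronous federated edge learning with over-the-air computation averages stale local models through a noisy channel. The published bound for the PAOTA mechanism assumes that the global model changes little between rounds, and it charges separately for staleness and noise. In this paper, we remove that assumption for convex losses and prove a last-iterate bound for arbitrary staleness, transmit powers and numbers of local steps. For every schedule that is independent of the noise, a lower bound matches the resulting noise floor within a factor $O(\log\kappa)$, where $\kappa$ is the condition number. The logarithm is necessary for some schedules. For a fixed staleness profile, we determine the worst-case channel-noise floor within a factor of four. At small learning rates it is inversely proportional to one plus the mean staleness. We also improve the bound for non-convex losses and derive a power control rule.
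\end{abstract}

\begin{IEEEkeywords}
Federated edge learning, over-the-air computation, staleness, last-iterate convergence, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
Federated learning (FL) lets edge devices train a common model while their data stay local \cite{fedavg}. In a wireless network it faces two obstacles: 1) the uplink is too narrow to carry each model separately; 2) the devices differ in speed and in data. Over-the-air computation (AirComp) addresses the first by letting the channel add the models \cite{cotaf}. Semi-asynchronous aggregation addresses unequal speeds by not waiting for slow devices.

Kou et al.\ \cite{kou} combined the two in a periodic aggregation mechanism called PAOTA. Their Theorem 1 bounds the expected optimality gap by a decaying term plus an error floor. It assumes bounds on the trajectory of the algorithm itself, and the staleness enters only through those bounds. Its proof also needs a Polyak--\L{}ojasiewicz (PL) condition, as we explain in Section III. With that repair, the channel-noise term is proportional to the condition number $\kappa$.

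Several related mechanisms have been analyzed since. SA-AirFed \cite{saairfed} adapts the aggregation weights to limit staleness and noise. For strongly convex losses, the bound for Air-FedGA \cite{airfedga} has a noise floor that is again proportional to $\kappa$ and does not depend on the staleness. FedOAG \cite{fedoag} transmits normalized updates and reaches a stationary point when the uplinks are active independently. In decentralized learning, Vogels et al.\ \cite{vogels} measure a network by the variance of an isotropic quadratic problem. This is the closest idea to ours. Their convex theorem needs a static symmetric network and a learning rate that depends on it. A quadratic also gives the leading stochastic term of push-pull on time-varying digraphs \cite{wang}.

We ask how large the noise floor of PAOTA really is on a given schedule. The algorithm is left unchanged. Our contributions are the following.
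\begin{itemize}
\item For convex losses, we bound the gap of the last iterate with no trajectory assumption and no bound on the staleness (Theorem 1). The only condition on the learning rate is $\eta\le1/L$. The factor $\kappa$ in the noise terms becomes $1+\ln\kappa$, and the additive staleness terms disappear.
\item We prove a lower bound for every schedule that matches up to this logarithm, and we show that the logarithm cannot be removed in general (Theorem 2).
\item For a fixed staleness profile, we remove the logarithm and evaluate the floor in closed form (Theorem 3). At a given received signal strength, staleness \emph{lowers} the channel-noise floor. The resulting power control does not discount stale models.
\item For non-convex PL losses, we keep one of the three trajectory conditions of \cite{kou}, eliminate the other two, and remove the largest staleness term (Theorem 4).
\end{itemize}

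We use several known tools. The Moreau envelope with a varying parameter is the last-iterate potential of Grimmer and Shen \cite{grimmer} and of Condat and Richt\'arik \cite{condat} for sequential SGD. Subtracting a linear noise process is familiar from stochastic PDEs \cite{dpd}, and resampling one input is the stability argument of \cite{hardt}. One of our lower bounds adapts the piecewise quadratic of \cite{glasgow}, and Theorem 4 uses perturbed iterates \cite{mania}. The step that makes the convex analysis sharp on an arbitrary schedule is the comparison of two random walks in Lemma 1.

\section{System Model}
\subsection{FL Problem}
A parameter server (PS) and $K$ clients minimize
\begin{equation}
F(\bw)=\sum\nolimits_{k=1}^K\frac{D_k}{D}F_k(\bw),\qquad \bw\in\mathbb R^d,
\end{equation}
where client $k$ holds $D_k$ of the $D$ samples. We write $F_k(\cdot\,;B)$ for its loss on a minibatch $B$. The minimum $F^*$ is attained at $\bw^*$. The initial model $\bw^0$ is deterministic, and $\Delta_r=\E F(\bw^r)-F^*$ is the gap after round $r$.

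\subsection{Semi-asynchronous Schedule}
In round $r\ge1$, client $k$ has a power coefficient $p_k^r\ge0$, which is zero if it does not upload. Its model has staleness $s_k^r\ge0$, and we call $\ell_k^r=s_k^r+1$ its \emph{lag}. Rounds without uploads are skipped, so that
\begin{equation}
\varsigma^r=\sum\nolimits_kp_k^r>0,\qquad \alpha_k^r=p_k^r/\varsigma^r .
\end{equation}
From now on, sums and maxima over $k$ range over the uploading clients.

The \emph{schedule} is the collection of all $p_k^r$ and $\ell_k^r$. It is arbitrary, but independent of the minibatches and the receiver noise, and we condition on it. Thus it may depend on computing times and channel gains. The proof in \cite{kou} also treats the weights as constants. Weights computed from the updates themselves, such as the cosine factor in the power rule of \cite{kou}, are not covered.

We call a schedule \emph{progressing} if $r-\max_k\ell_k^r\to\infty$. This holds whenever every client finishes each of its jobs. A schedule has a \emph{fixed profile} if every round has the same list of pairs $(\ell_k,p_k)$, possibly supplied by different clients.

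\subsection{Aggregation via AirComp}
Put $\bw^j=\bw^0$ for $j\le0$. Round $r$ combines three operations.

(a) \textbf{Broadcast.} Client $k$ has received $\bx_{k,0}^r=\bw^{r-\ell_k^r}$ over an error-free downlink.

(b) \textbf{Local training.} For $m=0,\dots,M-1$, it computes
\begin{equation}
\bx_{k,m+1}^r=\bx_{k,m}^r-\eta\nabla F_k(\bx_{k,m}^r;B_{k,m}^r).
\end{equation}

(c) \textbf{Upload and normalization.} The clients invert their channels and transmit together. The PS obtains
\begin{equation}\label{eq:agg}
\bw^r=\sum\nolimits_k\alpha_k^r\bx_{k,M}^r+\boldsymbol n^r/\varsigma^r,
\end{equation}
where $\boldsymbol n^r\sim\mathcal N(0,\sigma_n^2\boldsymbol I_d)$. All minibatches and noise vectors are independent. This is PAOTA in real coordinates, with $\bw^r$ denoting $\bw_{\rm g}^{r+1}$ of \cite{kou}.

\section{Convergence Analysis and Power Control}
We first state the assumptions and two lemmas, then the upper and lower bounds. Finally, we apply them to the transmit powers.

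\subsection{Convergence Analysis}
\begin{assumption}
$F$ is $L$-smooth, and $\|\nabla F(\bw)\|^2\ge2\mu(F(\bw)-F^*)$ for all $\bw$, where $0<\mu\le L$. We put $\kappa=L/\mu$.
\end{assumption}
\begin{assumption}
$\|\nabla F_k(\bw)-\nabla F(\bw)\|^2\le\zeta$ for all $k,\bw$.
\end{assumption}
\begin{assumption}
$\nabla F_k(\bw;B)$ has mean $\nabla F_k(\bw)$ and total variance at most $\sigma^2$, for all $k,\bw$.
\end{assumption}
\begin{assumption}
Every $F_k(\cdot\,;B)$ is convex and $L$-smooth.
\end{assumption}

Regularized logistic regression satisfies all four. Assumption 4 is not made in \cite{kou}, and Theorem 4 does without it.

The PL inequality is not listed in \cite{kou} either, but such a condition is needed there. The proof multiplies $\|\nabla F\|^2\le2L(F-F^*)$ by a coefficient that is negative whenever the bound contracts. For a counterexample, take one client, $M=1$, no noise, no staleness, and $F(w)=\mu w^2/2$ with $\mu<L/2$. One round multiplies the gap by $(1-\eta\mu)^2$, whereas the claimed factor is $1-\eta L+O(\eta^2)$.

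We therefore compare with the repaired theorem, whose contraction factor is at best $1-\mu\eta M$. For a fixed profile, its floor is at least of order
\begin{equation}\label{eq:old}
\frac{\zeta+L^2\epsilon^2}{\mu}+\kappa\eta M\sigma^2
+\frac{\kappa}{\eta M}\Big(\epsilon^2K\sum_k\alpha_k^2+\frac{d\sigma_n^2}{\varsigma^2}\Big).
\end{equation}
Here $\epsilon$ is an assumed bound on the distance between current and stale global models, and $\eta LM<1/\sqrt2$ is required.

Throughout, $0<\eta\le1/L$. Define $c=1-\eta L$, $q=c^M$, $\rho=(1+\eta\mu/2)^{-1}$, and
\begin{equation}
S_m=\eta^2\sigma^2\sum_{i=0}^{m-1}c^{2i},\quad
v_r=\frac{d\sigma_n^2}{(\varsigma^r)^2}+S_M\sum_k(\alpha_k^r)^2 .
\end{equation}
For $j\ge1$, let $g_{jj}=1$ and $g_{rj}=0$ for $r<j$. Let $A_j=1$ for $j\le0$. The remaining values are given by
\begin{equation}
g_{rj}=q\sum_k\alpha_k^rg_{r-\ell_k^r,j},\quad
A_r=\rho^M\sum_k\alpha_k^rA_{r-\ell_k^r}.
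\end{equation}
The \emph{noise level} $N_R$ of the schedule is defined by
\begin{equation}\label{eq:N}
V_r=\sum\nolimits_{j=1}^rg_{rj}^2v_j,\qquad N_R=\max_{r\le R}V_r+S_{M-1}.
\end{equation}
We also put $V_\infty=\limsup_rV_r$ and $N_\infty=V_\infty+S_{M-1}$. None of these quantities involves the iterates.

To state the lemmas, we give each model a \emph{node}. The root $0$ carries $\bw^0$, node $r$ carries $\bw^r$, and node $(r,k,m)$ carries $\bx_{k,m}^r$ for $1\le m<M$. Nodes are ordered by round, and within a round by $(k,m)$, with node $r$ last. The model at a node $a\ne0$ has the form
\begin{equation}\label{eq:node}
\bx_a=\sum\nolimits_kP_{ak}\big(\bx_{a_k}-\eta\nabla F_k(\bx_{a_k})\big)+\bxi_a ,
\end{equation}
where the \emph{parents} $a_k$ precede $a$. A local node has one parent, of weight one, and node $r$ has weights $P_{rk}=\alpha_k^r$.

The noise $\bxi_a$ depends on earlier models and on a fresh \emph{seed}, namely the minibatches and receiver noise used at $a$. Given the earlier seeds, it has mean zero and second moment at most $\nu_a$. Here $\nu_a=\eta^2\sigma^2$ at local nodes,
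\[
\nu_r=d\sigma_n^2/(\varsigma^r)^2+\eta^2\sigma^2\sum\nolimits_k(\alpha_k^r)^2,
\]
and $\nu_0=0$, $\bxi_0=0$.

The \emph{backward walk} moves from $a$ to $a_k$ with probability $P_{ak}$ and stops at the root. For the walk started at $a$, let $J_i$ be the number of steps taken to reach node $i$, and put
\[
H_{ai}=\Pr(J_i<\infty),\qquad g_{ai}=\E[c^{J_i};J_i<\infty].
\]
Define
\begin{equation}
V_a=\sum\nolimits_ig_{ai}^2\nu_i,\qquad W_a=\sum\nolimits_ig_{ai}H_{ai}\nu_i .
\end{equation}
Since $g_{r,(j,k,m)}=g_{rj}\alpha_k^jc^{M-m}$, this agrees with \eqref{eq:N} at $a=r$. Also $V_{(r,k,m)}=c^{2m}V_{r-\ell_k^r}+S_m$. Hence $V_a\le N_R$ for all nodes up to $R$. Finally, let $\be_0=0$ and
\begin{equation}\label{eq:e}
\be_a=c\sum\nolimits_kP_{ak}\be_{a_k}+\bxi_a=\sum\nolimits_ig_{ai}\bxi_i .
\end{equation}
This is the response of the loss $\frac L2\|\bw\|^2$ to the same noise. The $\bxi_i$ are orthogonal in mean square, so $\E\|\be_a\|^2\le V_a$.

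\begin{lemma}
Under Assumptions 3 and 4, every $\lambda$-Lipschitz map $\psi:\mathbb R^d\to\mathbb R^d$ satisfies
\begin{equation}\label{eq:cor}
\E\ip{\psi(\bx_a)}{\be_a}\le\lambda\sum\nolimits_ig_{ai}H_{ai}\E\|\bxi_i\|^2\le\lambda W_a .
\end{equation}
Moreover, $W_a\le V_a+N_R$ for all nodes up to $R$.
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

For $t>0$, define the Moreau envelope
\[
\Phi_t(\by)=\min_{\bz}\Big\{F(\bz)-F^*+\frac{\|\by-\bz\|^2}{2t}\Big\}.
\]
\begin{lemma}
Let $F$ be convex and satisfy Assumption 1. Then $\nabla\Phi_t$ is $(t+1/L)^{-1}$-Lipschitz, and $(1+\mu t)\Phi_t(\by)$ is non-increasing in $t$. For any $\by,\be,\bb$, put $\tau=t+\eta$, $\bx=\by+\be$ and $\by^+=\by-\eta(\nabla F(\bx)+\bb-L\be)$. Then
\begin{align}
\Phi_t(\by^+)\le{}&\Phi_\tau(\by)+\frac\eta2\|\bb\|^2+\eta L\ip{\nabla\Phi_\tau(\bx)}{\be}\notag\\
&+\frac\eta\tau\Big(\frac{3\|\bb\|^2}{2L}+L\|\be\|^2\Big).\label{eq:step}
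\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

These two lemmas yield our main result.

\begin{theorem}
Under Assumptions 1--4, for every schedule, every $M,R\ge1$ and every $\eta\le1/L$,
\begin{equation}\label{eq:main}
\Delta_R\le\underbrace{2A_R\Delta_0}_{(a)}+\underbrace{9\zeta/\mu}_{(b)}
+\underbrace{15(1+\ln\kappa)LN_R}_{(c)} .
\end{equation}
If the schedule is progressing, then
\begin{equation}\label{eq:limsup}
\limsup_{R\to\infty}\Delta_R\le9\zeta/\mu+15(1+\ln\kappa)LN_\infty .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

Term $(a)$ is the transient. If all lags are at most $\ell_{\max}$, induction gives $A_R\le\rho^{MR/\ell_{\max}}$. Term $(b)$ is the cost of heterogeneous data. Term $(c)$ contains the channel noise and the gradient noise.

By Minkowski's inequality, $V_r\le v_r+q^2\max_{j<r}V_j$. Thus $V_r\le\max_jv_j/(1-q^2)$ whatever the lags are. For $\eta LM\le1$, term $(c)$ is therefore at most of order
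\[
(1+\ln\kappa)\Big(\eta\sigma^2+\frac{d\sigma_n^2}{\eta M\min_r(\varsigma^r)^2}\Big).
\]
Even this crude estimate improves the order of both noise terms in \eqref{eq:old}, and both $\epsilon$ terms are gone. We show next that $N_R$ itself is the right quantity.

Fix a schedule and the parameters $d,L,\mu,\sigma,\sigma_n,\eta,M$. The \emph{noise floor} $\mathcal E$ is the supremum of $\limsup_R\Delta_R$ over all initial models and all problems that satisfy Assumptions 1--4 with $\zeta=0$.

\begin{theorem}
(i) For every schedule, some problem with $\zeta=\Delta_0=0$ has $\Delta_R=LV_R/2$ for all $R$.

(ii) For every progressing schedule and every $\kappa\ge2$,
\begin{equation}
\frac{LN_\infty}{434}\le\mathcal E\le15(1+\ln\kappa)LN_\infty .
\end{equation}

(iii) For every $\kappa\ge2$, there are a schedule and parameters with $\mathcal E\ge\lfloor\log_2\kappa\rfloor LN_\infty/30>0$.

(iv) There are a schedule and a noiseless problem with $\Delta_R\to\zeta/(2\mu)$.
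\end{theorem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

The example in (iii) uses clients with different gradient-noise covariances. The logarithm disappears when the rounds are statistically alike.

For a fixed profile, let $v=v_r$, and let $\bar\ell=\sum_k\alpha_k\ell_k$ be one plus the weighted mean staleness. Consider two independent walks on the integers that start at $0$ and take a step of length $\ell_k$ with probability $\alpha_k$. Let $T$ be the total number of steps that the two take to reach their first common positive point.

\begin{theorem}
Let Assumptions 1--4 hold. Suppose that $F$ is $\mu$-strongly convex, all clients have the same distribution of minibatch losses, and the profile is fixed. Then $\Delta_R$ converges, and
\begin{equation}\label{eq:fixed}
\lim_{R\to\infty}\Delta_R\le2L\big(V_\infty+(M-1)\eta^2\sigma^2\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:T}
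V_\infty=\frac{v}{1-\E q^T}.
\end{equation}
If the lags have greatest common divisor one, then $\E T=2\bar\ell$, and $V_\infty\sim v/(2\bar\ell\eta LM)$ as $\eta LM\to0$.
\end{theorem}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

The problem in Theorem 2(i) belongs to this class. Hence, if $\sigma=0$ or $M=1$, the worst-case floor in the class lies between $LV_\infty/2$ and $2LV_\infty$ for every $\kappa$. For $\sigma=0$, lags with greatest common divisor one, and $\eta LM\to0$, these two bounds become
\[
\frac14\cdot\frac{d\sigma_n^2}{\bar\ell\,\eta M\varsigma^2}
\qquad\text{and}\qquad
\frac{d\sigma_n^2}{\bar\ell\,\eta M\varsigma^2}.
\]
The channel term of \eqref{eq:old} is thus too large by a factor of order $\kappa\bar\ell$. The reason is that a client which is busy during round $r$ never receives $\boldsymbol n^r$, so its later upload dilutes that noise. This gain is at fixed $\varsigma$, and its price is a slower transient.

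The dilution also appears without convexity. Let $s_{\max}$ be the largest staleness up to round $R$, and abbreviate $H_r=H_{Rr}$.

\begin{theorem}
Let Assumptions 1--3 hold and $\eta LM\le1/4$. Suppose that $\E\|\bw^i-\bw^j\|^2\le\epsilon^2$ whenever $i,j\le R$ and $|i-j|\le s_{\max}$. Then
\begin{equation}\label{eq:nc}
\Delta_R\le\Delta_0\prod_{r=1}^RC_r+\frac{6Q}{\mu}+L\sum_{r=1}^RH_r^2\hat v_r\prod_{i=r+1}^RC_i,
\end{equation}
where
\begin{align*}
C_r&=1-\tfrac23\mu\eta MH_r,\qquad Q=\zeta+L^2\epsilon^2+L^2\eta^2M\sigma^2,\\
\hat v_r&=d\sigma_n^2/(\varsigma^r)^2+M\eta^2\sigma^2\sum\nolimits_k(\alpha_k^r)^2 .
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

The last term of \eqref{eq:nc} is at most $\frac{3\kappa}{2\eta M}\max_rH_r\hat v_r$, and $H_r\le1$. So this floor never exceeds \eqref{eq:old} by more than an absolute constant factor, and the term $\kappa\epsilon^2K\sum_k\alpha_k^2/(\eta M)$ is absent.

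\subsection{Power Control Optimization}
The power control of \cite{kou} minimizes that absent term plus the channel term. Theorem 3 suggests a different objective. For a fixed profile and $\sigma,\sigma_n>0$, minimizing the small-learning-rate expression for $V_\infty$ means minimizing $v/\bar\ell$:
\begin{equation}
\mathbf{P1}:\ \min_{0\le p_k\le p_k^{\max}}\
\frac{d\sigma_n^2+S_M\sum_kp_k^2}{(\sum_kp_k)(\sum_k\ell_kp_k)} .
\end{equation}
Each sublevel set is described by a rotated second-order cone constraint, so bisection solves \textbf{P1} globally. The logarithm of the objective has the partial derivatives
\[
\frac{2S_Mp_k}{d\sigma_n^2+S_M\sum_ip_i^2}-\frac{\bar\ell+\ell_k}{\sum_i\ell_ip_i}.
\]
These are negative at $p_k=0$. Hence every minimizer satisfies
\begin{equation}
p_k=\min\{p_k^{\max},\ \lambda(\bar\ell+\ell_k)\}
\end{equation}
for a common $\lambda>0$. With equal budgets, a staler model gets at least as much power as a fresher one. Problem \textbf{P1} concerns only the noise. Discounting stale models can still shorten the transient.

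\section{Numerical Results}
We evaluate $V_\infty$ exactly in two examples; no training experiment is involved. In both, $\sigma=0$.

\subsection{Two Lags}
The experiment in \cite{kou} has computing times uniform on $[5,15]$\,s and a period of $8$\,s. We idealize it as a fixed profile in which $30\%$ of the uploads have lag one and $70\%$ have lag two. Let $\phi_i$ be $q$ times the total weight of lag $i$. Then \eqref{eq:e} is a second-order autoregression, with
\[
\frac{V_\infty}{v}=\frac{1-\phi_2}{(1+\phi_2)(1-q)(1-\phi_2+\phi_1)} .
\]
Table \ref{tab} uses equal budgets and the same number of uploads per round in each row. The staleness discount $3/(s+3)$ of \cite{kou}, used alone, raises $V_\infty$ by about $50\%$, mostly because it lowers $\varsigma$.

\begin{table}[t]
\caption{$V_\infty$ in units of the full-power value of $d\sigma_n^2/\varsigma^2$}
\label{tab}
\centering
\begin{tabular}{l|ccc}
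\hline
&$q=0.5$&$q=0.9$&$q=0.99$\\
\hline
No staleness, full power&1.33&5.26&50.3\\
Two lags, full power&1.20&3.55&30.0\\
Two lags, discounted power&1.76&5.29&45.7\\
\hline
\end{tabular}
\end{table}

\subsection{Widely Spread Lags}
Let the weights be uniform on the lags $1,\dots,\ell$. A walk from $0$ visits $n\in\{1,\dots,\ell\}$ with probability $\ell^{-1}(1+1/\ell)^{n-1}\le\mathrm e/\ell$. Each later visit probability is an average of the preceding $\ell$. Since $\sum_{j<r}g_{rj}\le1/(1-q)$,
\[
V_\infty\le v\Big(1+\frac{\mathrm e}{\ell(1-q)}\Big).
\]
For $\ell\ge1/(1-q)$, Theorem 3 gives a floor below $8Lv$. This is the order of the damage done by a single round of noise. The corresponding term of \eqref{eq:old} is $\kappa v/(\eta M)$.

\section{Conclusion}
For convex losses, the noise level \eqref{eq:N} determines the noise floor of PAOTA on every progressing schedule, up to a logarithm of the condition number. Staleness slows the transient but dilutes the noise. We have not determined whether the logarithm is needed for channel noise alone on irregular schedules. The heterogeneity term is shown to be tight only for the worst schedule, and the non-convex bound still involves $\epsilon$.

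\appendices
\section{Proof of Lemma 1}
\subsection{Bound of the Correlation}
Fix a node $i$. Replace its seed by an independent copy, keep all other seeds, and mark the new run with primes. Models before $i$ are unchanged, and $\bx_i-\bx_i'=\bxi_i-\bxi_i'$. A gradient step on a convex $L$-smooth function is non-expansive for $\eta\le1/L$. Hence, for $a$ after $i$,
\[
\|\bx_a-\bx_a'\|\le\sum\nolimits_kP_{ak}\|\bx_{a_k}-\bx_{a_k}'\|.
\]
The probabilities $H_{ai}$ obey this recursion with equality, so $\|\bx_a-\bx_a'\|\le H_{ai}\|\bxi_i-\bxi_i'\|$.

Given all the original seeds, $\bxi_i'$ has mean zero. Thus $\E\ip{\psi(\bx_a)}{\bxi_i'}=0$. The two runs are exchangeable, and therefore
\begin{align*}
\E\ip{\psi(\bx_a)}{\bxi_i}&=\tfrac12\E\ip{\psi(\bx_a)-\psi(\bx_a')}{\bxi_i-\bxi_i'}\\
&\le\tfrac\lambda2H_{ai}\E\|\bxi_i-\bxi_i'\|^2=\lambda H_{ai}\E\|\bxi_i\|^2 .
\end{align*}
Multiplying by $g_{ai}\ge0$ and summing over $i$ gives \eqref{eq:cor}.

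\subsection{Bound of $W_a$}
Run two independent backward walks from $a$, with step counts $J_i$ and $J_i'$. Summing over the nodes visited by both, we have
\[
V_a=\E\sum\nolimits_ic^{J_i+J_i'}\nu_i,\qquad W_a=\E\sum\nolimits_ic^{J_i}\nu_i .
\]
For $a\ne0$, let $Z$ be their first common node other than $a$. It exists because both walks end at the root. To find $Z$, move each walk once, and then always move the walk that is at the later node. This reveals no step beyond $Z$, so the walks continue from $Z$ as fresh independent walks.

Put $X=(c^{J_Z}+c^{J_Z'})/2$ and $Y=c^{J_Z+J_Z'}$. By this renewal property and the symmetry of the two walks,
\[
V_a=\nu_a+\E[YV_Z],\qquad W_a=\nu_a+\E[XW_Z].
\]
Note that $X\ge Y$ and
\[
2X-Y=1-(1-c^{J_Z})(1-c^{J_Z'})\le1 .
\]
We now use induction on $a$, starting from $W_0=V_0=0$. Since $W_Z\le V_Z+N_R$ and $V_Z\le N_R$,
\begin{align*}
W_a-V_a&\le\E[(X-Y)V_Z+XN_R]\\
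&\le N_R\,\E[2X-Y]\le N_R .
\end{align*}

\section{Proof of Lemma 2}
From here on we take $F^*=0$. We use the following standard facts \cite{bc}. The envelope $\Phi_t$ is convex. A point $\bz$ is its minimizer at $\by$ exactly when $\by=\bz+t\nabla F(\bz)$. In that case $\bu=\nabla F(\bz)$ satisfies
\[
\nabla\Phi_t(\by)=\bu,\qquad \Phi_t(\by)=F(\bz)+\tfrac t2\|\bu\|^2,
\]
and $\partial_t\Phi_t(\by)=-\frac12\|\bu\|^2$. Finally, $\nabla F$ is cocoercive:
\[
\ip{\nabla F(\bx)-\nabla F(\bz)}{\bx-\bz}\ge\tfrac1L\|\nabla F(\bx)-\nabla F(\bz)\|^2 .
\]

For two points $\by,\by'$, cocoercivity gives $\ip{\bu-\bu'}{\by-\by'}\ge(t+1/L)\|\bu-\bu'\|^2$. This proves the Lipschitz bound. The derivative of $(1+\mu t)\Phi_t(\by)$ in $t$ is $\mu F(\bz)-\frac12\|\bu\|^2$, which is non-positive by Assumption 1.

To prove \eqref{eq:step}, write $\by=\bz+\tau\bu$ with $\bu=\nabla F(\bz)=\nabla\Phi_\tau(\by)$, and put $\bD=\nabla F(\bx)-\bu$. Then
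\[
\by^+=(\bz+t\bu)-\eta(\bD+\bb-L\be).
\]
At $\bz+t\bu$, the function $\Phi_t$ has gradient $\bu$ and value $\Phi_\tau(\by)-\frac\eta2\|\bu\|^2$. Since $\eta\le1/L$, it is $(1/\tau)$-smooth, and
\begin{align*}
\Phi_t(\by^+)\le{}&\Phi_\tau(\by)-\tfrac\eta2\|\bu\|^2-\eta\ip{\bu}{\bD+\bb-L\be}\\
&+\tfrac{\eta}{2\tau L}\|\bD+\bb-L\be\|^2 .
\end{align*}
As $\bx-\bz=\tau\bu+\be$, cocoercivity gives $-\tau\ip{\bu}{\bD}\le\ip{\bD}{\be}-\|\bD\|^2/L$. Expanding the squares shows that
\begin{align*}
&\ip{\bD}{\be}-\tfrac1L\|\bD\|^2+\tfrac1{2L}\|\bD+\bb-L\be\|^2\\
&\quad=\tfrac1{2L}\big(\|\bb-L\be\|^2+\|\bb\|^2-\|\bD-\bb\|^2\big)\\
&\quad\le\tfrac3{2L}\|\bb\|^2+L\|\be\|^2 .
\end{align*}
Consequently,
\begin{align*}
\Phi_t(\by^+)\le{}&\Phi_\tau(\by)-\tfrac\eta2\|\bu\|^2-\eta\ip{\bu}{\bb}+\eta L\ip{\bu}{\be}\\
&+\tfrac\eta\tau\big(\tfrac3{2L}\|\bb\|^2+L\|\be\|^2\big).
\end{align*}
Here $-\frac12\|\bu\|^2-\ip{\bu}{\bb}\le\frac12\|\bb\|^2$. Also $\ip{\bu}{\be}\le\ip{\nabla\Phi_\tau(\bx)}{\be}$, because $\nabla\Phi_\tau$ is monotone and $\bx-\by=\be$. This proves \eqref{eq:step}.

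\section{Proof of Theorem 1}
\subsection{Choice of the Envelopes}
Let $\theta=1-1/\kappa$, and define
\[
t_n=(1-\theta\rho^n)/\mu,\qquad \tau_n=t_n+\eta\qquad(n\ge0).
\]
Then $t_0=1/L$. Since $\rho(2+\eta\mu)=2$, we have $1+\mu t_{n+1}=\rho(1+\mu\tau_n)$. In particular $t_{n+1}\le\rho\tau_n$, and Lemma 2 gives
\begin{equation}\label{eq:contract}
\Phi_{\tau_n}\le\rho\,\Phi_{t_{n+1}} .
\end{equation}
The interval $[\rho^{n+1},\rho^n]$ has length $\rho^{n+1}\eta\mu/2$. For $s$ in this interval, $1-\theta s\le\mu t_{n+1}\le\rho\mu\tau_n$. Hence
\begin{equation}\label{eq:log}
\sum_{n\ge0}\frac{\rho^n\eta}{\tau_n}\le2\int_0^1\frac{ds}{1-\theta s}\le2(1+\ln\kappa).
\end{equation}
The last step uses that the integral equals $\kappa\ln\kappa/(\kappa-1)$, or $1$ if $\kappa=1$.

\subsection{Recursion}
Put $\by_a=\bx_a-\be_a$. The fresh noise cancels between \eqref{eq:node} and \eqref{eq:e}:
\begin{equation}\label{eq:y}
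\by_a=\sum\nolimits_kP_{ak}\big[\by_{a_k}-\eta(\nabla F_k(\bx_{a_k})-L\be_{a_k})\big].
\end{equation}
Let $U_n(a)=\E\Phi_{t_n}(\by_a)$. Apply Jensen's inequality to \eqref{eq:y}, and then apply \eqref{eq:step} at each parent $i=a_k$ with $\bb=\nabla F_k(\bx_i)-\nabla F(\bx_i)$. We have $\|\bb\|^2\le\zeta$ and $\E\|\be_i\|^2\le N_R$. Lemma 1 gives
\[
\E\ip{\nabla\Phi_{\tau_n}(\bx_i)}{\be_i}\le2N_R/\tau_n .
\]
Together with \eqref{eq:contract}, these bounds yield
\begin{align*}
U_n(a)\le{}&\rho\sum\nolimits_kP_{ak}U_{n+1}(a_k)\\
&+\frac{\eta\zeta}2+\frac\eta{\tau_n}\Big(\frac{3\zeta}{2L}+3LN_R\Big).
\end{align*}
At the root, $U_n(0)\le\Delta_0$ for all $n$. We unroll the recursion along the backward walk from $R$, for which $\E\rho^{J_0}=A_R$. Using \eqref{eq:log} and $\eta\sum_n\rho^n=\eta+2/\mu\le3/\mu$, we obtain
\begin{equation}\label{eq:U}
U_0(R)\le A_R\Delta_0+\frac{3\zeta}{2\mu}+(1+\ln\kappa)\Big(\frac{3\zeta}{L}+6LN_R\Big).
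\end{equation}

\subsection{Bound of the Gap}
Write $\by_R=\bz+\bu/L$ with $\bu=\nabla F(\bz)$, so that $\bw^R=\bz+\bu/L+\be_R$. By smoothness,
\begin{align*}
F(\bw^R)&\le F(\bz)+\tfrac3{2L}\|\bu\|^2+2\ip{\bu}{\be_R}+\tfrac L2\|\be_R\|^2\\
&\le2\Phi_{t_0}(\by_R)+2\ip{\nabla\Phi_{t_0}(\bw^R)}{\be_R}+\tfrac L2\|\be_R\|^2 .
\end{align*}
The second line uses $\|\bu\|^2\le2LF(\bz)$ and monotonicity. The map $\nabla\Phi_{t_0}$ is $(L/2)$-Lipschitz, so Lemma 1 gives $\Delta_R\le2U_0(R)+\frac52LN_R$. Substituting \eqref{eq:U}, and using $1+\ln\kappa\le\kappa$ in the $\zeta$ term, proves \eqref{eq:main}.

For \eqref{eq:limsup}, we may assume $V_\infty<\infty$. Fix a round $j$. Set $\be_a=0$ at all nodes up to $j$, and use the recursion in \eqref{eq:e} only after them. For the walks, merge these nodes into one root with $\nu=0$. The new $V_a$ vanish at the root and are no larger than before elsewhere.

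The proofs of Lemma 1 and \eqref{eq:main} now apply with $\sup_{r>j}V_r+S_{M-1}$ in place of $N_R$, and with $\max_{r\le j}\Delta_r$ in place of $\Delta_0$. On a progressing schedule, the least number of steps from $R$ to the merged root tends to infinity. The transient therefore vanishes as $R\to\infty$. Letting $j\to\infty$ proves \eqref{eq:limsup}.

\section{Proof of Theorem 2}
\subsection{Part (i)}
Give each client the two sample losses $\frac L2\|\bw\|^2\pm\sigma w_1$, drawn with equal probability, and let $\bw^0=0$. Then $\bx_a=\be_a$ and $\E\|\bxi_a\|^2=\nu_a$. Hence $\Delta_R=LV_R/2$.

\subsection{Part (ii)}
The upper bound is \eqref{eq:limsup}, and part (i) gives $\mathcal E\ge LV_\infty/2$. It remains to prove $\mathcal E\ge LS_{M-1}/432$, since the two lower bounds add up to $434\,\mathcal E\ge LN_\infty$.

Let $F(\bw)=\frac L4\|\bw\|^2+\frac L4\max(w_1,0)^2$. This function is $L$-smooth and $(L/2)$-strongly convex. Give each client the sample losses $F\pm\sigma w_1$. During one job, the first coordinate obeys
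\[
x_{m+1}=x_m-\eta f(x_m)+\eta\sigma\varepsilon_{m+1},
\]
where $f(x)=\frac{3L}4x+\frac L4|x|$ and the $\varepsilon_i$ are independent uniform signs. Put $z_m=\eta\sigma\sum_{i=1}^mc^{m-i}\varepsilon_i$. Then
\[
x_{m+1}-z_{m+1}=c(x_m-z_m)+\eta(Lx_m-f(x_m)).
\]
Both $x-\eta f(x)$ and $Lx-f(x)$ are non-decreasing in $x$. By induction, for fixed $x_0$, both $x_m$ and $x_m-z_m$ are non-decreasing in each sign.

Harris's inequality \cite{harris} states that non-decreasing functions of independent variables are non-negatively correlated. Since $\E\operatorname{sgn}z_m=0$, it gives $\E[(x_m-z_m)\operatorname{sgn}z_m]\ge0$. Hence
\[
\E|x_m|\ge\E[x_m\operatorname{sgn}z_m]\ge\E|z_m|\ge\sqrt{S_m/3}.
\]
The last step is H\"older's inequality, with $\E z_m^2=S_m$ and $\E z_m^4\le3S_m^2$. With $\tilde c=1-3\eta L/4$, it follows that
\[
\E x_M\le\tilde c^M\E x_0-(1-\tilde c)\sum_{m=0}^{M-1}\tilde c^{M-1-m}\sqrt{S_m/27}.
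\]
Both factors in the sum are non-decreasing in $m$. Moreover, $\sqrt{S_m}+\sqrt{S_{M-1-m}}\ge\sqrt{S_{M-1}}$, so the average of $\sqrt{S_m}$ is at least $\frac12\sqrt{S_{M-1}}$. Chebyshev's sum inequality now gives
\[
\E x_M+\beta\le\tilde c^M(\E x_0+\beta),\qquad\beta=\sqrt{S_{M-1}/108}.
\]
By \eqref{eq:agg},
\[
\E w_1^r+\beta\le\tilde c^M\sum\nolimits_k\alpha_k^r\big(\E w_1^{r-\ell_k^r}+\beta\big).
\]
On a progressing schedule this implies $\limsup_r\E w_1^r\le-\beta$. Finally, $\Delta_r\ge\frac L4(\E w_1^r)^2$, so $\mathcal E\ge LS_{M-1}/432$.

\subsection{Part (iii)}
Take $K=d=\lfloor\log_2\kappa\rfloor$, $M=1$, $\eta=1/L$, $\sigma>0$ and $\sigma_n=0$. Let $F(\bw)=\frac L2\sum_{k=1}^K2^{-k}w_k^2$, and give client $k$ the sample losses $F\pm\sigma w_k$. All lags are one, and one client has positive power in each round. Then $q=0$ and $N_\infty=\eta^2\sigma^2$.

The schedule has period $2^K-1$. If $R$ is the end of a period, client $k$ transmits in the rounds $R-i$ with $2^{k-1}-1\le i\le2^k-2$. For these $2^{k-1}$ values of $i$, we have $(1-2^{-k})^{2i}\ge\mathrm e^{-2}$. Thus $\E(w_k^R)^2\ge2^{k-1}\mathrm e^{-2}\eta^2\sigma^2$. Summing over $k$ gives $\Delta_R\ge KLN_\infty/(4\mathrm e^2)$, and $4\mathrm e^2<30$.

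\subsection{Part (iv)}
Take two clients with equal data sizes and losses $\frac\mu2w^2\pm\sqrt\zeta\,w$. Let only the first have positive power, with lag one. The iterates converge to $-\sqrt\zeta/\mu$, where the gap is $\zeta/(2\mu)$.

\section{Proof of Theorem 3}
\subsection{Existence of the Limit}
By cocoercivity and strong convexity, an SGD step with a common minibatch multiplies the mean squared distance of two points by at most $1-\eta\mu$.

Fix $i\ge1$. Let $\tilde\bw^r$ be a second run from $\bw^0$, which uses in round $r$ the seeds of round $r+i$ of the first run. The two runs have the same law. For $r\ge1$, the quantity $\delta_r=\E\|\bw^{r+i}-\tilde\bw^r\|^2$ satisfies
\[
\delta_r\le(1-\eta\mu)^M\sum\nolimits_k\alpha_k\delta_{r-\ell_k}.
\]
For $r\le0$, Theorem 1 and strong convexity bound $\delta_r$ uniformly in $i$. So $\delta_r\to0$ uniformly in $i$. Since $\|\nabla F\|^2\le2LF$, the function $\sqrt F$ is Lipschitz. It follows that $\sqrt{\Delta_r}$ is a Cauchy sequence.

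\subsection{Bound of the Limit}
Take $\bw^*=0$, and put $\hat N=V_\infty+(M-1)\eta^2\sigma^2$. For a fixed profile, $g_{rj}$ depends only on $r-j$. Thus $V_r$ is non-decreasing, and $N_R\le\hat N$ for all $R$.

Let $\bx=\by+\be$ and $\bG=\nabla F(\bx)-L\be$. Convexity and smoothness give $\ip{\bx}{\nabla F(\bx)}\ge F(\bx)+\|\nabla F(\bx)\|^2/(2L)$. Hence
\[
\ip{\by}{\bG}\ge F(\bx)+\tfrac1{2L}\|\bG\|^2+\tfrac L2\|\be\|^2-L\ip{\bx}{\be}.
\]
Since $\eta\le1/L$,
\[
\|\by-\eta\bG\|^2\le\|\by\|^2-2\eta\big(F(\bx)+\tfrac L2\|\be\|^2-L\ip{\bx}{\be}\big).
\]
At any node $a$, Lemma 1 and $H_{ai}\ge g_{ai}$ give
\begin{align*}
\E\big[\ip{\bx_a}{\be_a}-\tfrac12\|\be_a\|^2\big]
&\le\sum\nolimits_ig_{ai}(H_{ai}-\tfrac12g_{ai})\E\|\bxi_i\|^2\\
&\le W_a-\tfrac12V_a\le\tfrac32\hat N .
\end{align*}
Let $Y_r=\E\|\by_r\|^2$ and $f_r=\frac1M\sum_k\alpha_k\sum_{m=0}^{M-1}\E F(\bx_{k,m}^r)$. Applying these bounds to the $M$ steps of each job in \eqref{eq:y} yields
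\[
Y_r\le\sum\nolimits_k\alpha_kY_{r-\ell_k}-2\eta M\big(f_r-\tfrac32L\hat N\big).
\]

An exact gradient step does not increase $F$. By \eqref{eq:node}, convexity and smoothness,
\[
\E F(\bx_a)\le\sum\nolimits_kP_{ak}\E F(\bx_{a_k})+\tfrac L2\nu_a .
\]
Chaining this from each local iterate to node $r$, and using $\nu_r\le V_\infty$, gives $\Delta_r\le f_r+\frac L2\hat N$. Therefore
\[
Y_r\le\sum\nolimits_k\alpha_kY_{r-\ell_k}-2\eta M(\Delta_r-2L\hat N).
\]
The lags are bounded, so $\lim_r\Delta_r>2L\hat N$ would force $Y_r\to-\infty$. This is impossible, and \eqref{eq:fixed} follows.

\subsection{Evaluation of $V_\infty$}
As in Appendix A, $V_\infty/v$ is the expected sum of $q^{J+J'}$ over the common points of the two walks, including $0$. Here $J$ and $J'$ count their steps to that point. The pair renews at each common point, so this expectation is $\sum_{i\ge0}(\E q^T)^i$. This proves \eqref{eq:T}.

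Now let the lags have greatest common divisor one. By the renewal theorem \cite{feller}, the probability that one walk visits $n$ tends to $1/\bar\ell$. The common points form a renewal process whose visit probability tends to $1/\bar\ell^2$. By the same theorem, their mean spacing is $\bar\ell^2$.

Given the other walk, the number of steps that one walk takes to the first common positive point is a stopping time. By Wald's identity, its overall mean is $\bar\ell^2/\bar\ell=\bar\ell$. Hence $\E T=2\bar\ell$. By monotone convergence, $(1-\E q^T)/(1-q)\to2\bar\ell$ as $q\to1$. Finally, $1-q\sim\eta LM$ as $\eta LM\to0$.

\section{Proof of Theorem 4}
Follow the backward walk from $R$, recording only the global nodes. Let $\pi_{rj}$ be the probability that its first position in $\{0,\dots,r\}$ is $j$. Put $\bz_r=\sum_j\pi_{rj}\bw^j$. Then $\bz_0=\bw^0$, $\bz_R=\bw^R$, and
\[
\bz_r-\bz_{r-1}=H_r\Big(\bw^r-\sum_k\alpha_k^r\bw^{r-\ell_k^r}\Big)=-\gamma_r\bG+H_r\bxi .
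\]
Here $\gamma_r=\eta MH_r$ and $\bG=\frac1M\sum_k\alpha_k^r\sum_{m<M}\nabla F_k(\bx_{k,m}^r)$. The vector $\bxi$ collects the noise of round $r$. It has mean zero given $\bw^0,\dots,\bw^{r-1}$, and $\E\|\bxi\|^2\le\hat v_r$.

Every model in the average $\bz_{r-1}$ lies within $s_{\max}$ rounds of $\bw^{r-\ell_k^r}$. Hence $\E\|\bz_{r-1}-\bx_{k,0}^r\|^2\le\epsilon^2$. Define
\begin{align*}
\Gamma^2&=\E\|\nabla F(\bz_{r-1})\|^2,\\
\chi^2&=\max_{k,\,m<M}\E\|\nabla F_k(\bx_{k,m}^r)-\nabla F(\bz_{r-1})\|^2 .
\end{align*}
By Minkowski's inequality and Assumptions 1--3,
\[
\chi\le\sqrt\zeta+L\big(\epsilon+\eta M(\chi+\Gamma)+\eta\sigma\sqrt M\big).
\]
Since $\eta LM\le1/4$, this gives $\chi\le\frac13\Gamma+\frac23\cdot2\sqrt{3Q}$. By convexity of the square, $\chi^2\le\frac13\Gamma^2+8Q$.

Smoothness, $L\gamma_r\le1/2$ and the PL inequality now yield
\begin{align*}
\E F(\bz_r)\le{}&\E F(\bz_{r-1})-\gamma_r\E\ip{\nabla F(\bz_{r-1})}{\bG}\\
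&+L\gamma_r^2\E\|\bG\|^2+LH_r^2\hat v_r\\
\le{}&\E F(\bz_{r-1})-\tfrac{\gamma_r}2(\Gamma^2-\chi^2)+LH_r^2\hat v_r\\
\le{}&C_r\,\E F(\bz_{r-1})+4\gamma_rQ+LH_r^2\hat v_r .
\end{align*}
Because $\gamma_r=\frac3{2\mu}(1-C_r)$, the sum $\sum_r\gamma_r\prod_{i>r}C_i$ telescopes to at most $3/(2\mu)$. Unrolling the recursion proves \eqref{eq:nc}.

\end{document}
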